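# MINIMIZING FISHER INFORMATION OVER PROJECTIONS OF SPHERICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** We minimize Fisher information for location over the distributions $(1-\varepsilon)\Phi+\varepsilon G$, where $G$ is the law of one coordinate of an arbitrary spherically symmetric vector in $R^n$ and $n\ge5$ is odd. These classes lie between Huber's gross error model ($n=1$) and the normal scale contamination model of Bickel and Collins ($n=\infty$). Either the least favorable density $f_0$ has exactly exponential tails, or the least favorable law of the radius is discrete. The first alternative holds for every $\varepsilon$ if and only if $n\le 9$. The law of the radius has infinitely many atoms if and only if $n\ge9$, and under the first alternative they accumulate at a finite point. For each odd $n\ge11$, the first alternative holds for $\varepsilon$ near 1 and the second for $\varepsilon$ near 0. In the latter range the atoms grow geometrically, $-\log f_0(x)$ is of order $(\log x)^2$, and the minimax score is unbounded.

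## 1. INTRODUCTION

In the theory of Huber (1964), the minimax asymptotic variance for location over a convex, vaguely compact class of distributions is found by minimizing

$$I(F)=\int (f')^2/f\,dx .$$

Here $I(F)=\infty$ unless the restriction of $F$ to $R$ has an absolutely continuous density $f$. If $F_0$ is the minimizer, $\psi_0=-f_0'/f_0$ is the minimax score. We study this problem for the classes

$$\mathcal F_n=\Big\{(1-\varepsilon)\Phi+\varepsilon\int G_\sigma\,\nu(d\sigma):\ \nu\text{ a probability measure on }[0,\infty]\Big\},\tag{1.1}$$

where $0<\varepsilon<1$ and $G_\sigma$ is the law of one coordinate of a uniform point on the sphere of radius $\sigma$ in $R^n$. For $n\ge2$ its density is

$$g_\sigma(x)=c_n\sigma^{2-n}(\sigma^2-x^2)_+^{(n-3)/2}.\tag{1.2}$$

Thus an outlier has a random direction and an arbitrary length, and we record one coordinate of it.

The classes decrease with $n$, and three members of the chain have been studied.

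- The class $\mathcal F_1$ allows all symmetric contamination. Huber's solution has exactly exponential tails.
- The class $\mathcal F_3$ allows symmetric unimodal contamination. Donoho (1978), as reported by Bickel and Collins (1982), found that the least favorable mixing distribution $\nu_0$ has an absolutely continuous component.
- By Schoenberg (1938), $\bigcap_n\mathcal F_n$ allows exactly the normal scale mixtures. For this class Bickel and Collins proved that the least favorable mixing distribution is discrete, with no accumulation point in $(0,\infty)$.

The proof of Bickel and Collins uses analyticity of the kernel, and their Remark 3.3 cites Donoho's example to show that some smoothness is needed. The kernels (1.2) are never analytic, but they become smoother as $n$ grows. We ask where along the chain discreteness sets in.

In Section 2 we prove, for odd $n\ge5$, a dichotomy between exponential tails and a discrete $\nu_0$. We also show that the tails are exponential when $\varepsilon$ is near 1, so no finite dimension gives discreteness for all $\varepsilon$. Section 3 completes the following picture.

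(i) For $n=5,7$ and every $\varepsilon$, the tails are exponential and $\nu_0$ has at most finitely many atoms.

(ii) For $n=9$ and every $\varepsilon$, the tails are exponential. They are preceded by infinitely many isolated atoms, which accumulate at a finite point.

(iii) For odd $n\ge11$, the behavior in (ii) persists for $\varepsilon$ near 1. For $\varepsilon$ near 0, $\nu_0$ is discrete and $\psi_0$ is unbounded.

Recent work on least favorable mixtures has concerned the analytic normal location kernel. Koenker and Gu (2026) compare the Huber and Mallows solutions, and Barletta and Dytso (2026) bound the number of atoms for a bounded normal mean. We know of no earlier treatment of (1.1) for $3<n<\infty$.

The accumulation in (ii) is a form of the chattering known in optimal control; see in particular Robbins (1980) on state constraints of third order. Arrival at a special solution in finite time is familiar from Berkovitz and Pollard (1967) and Bernis (1982), and our Lemma 4 is an energy decay argument in that tradition. We also use sign counting in the manner of Karlin (1968), and the classical third order equation satisfied by the square of a solution of a second order linear equation.

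## 2. THE GENERAL RESULT

Throughout, $n=2k+1\ge5$. The letters $c,C$ denote positive constants depending only on $n$, unless they carry the subscript $\varepsilon$.

**Theorem 1:** *For each $0<\varepsilon<1$, $I$ has a unique minimizer $F_0$ in $\mathcal F_n$, and $\nu_0\{0\}=\nu_0\{\infty\}=0$. Moreover:*

*(i) Exactly one of the following holds.*

> *(E) For some $K,\lambda>0$, $f_0(x)=Ke^{-\lambda|x|}$ for all large $|x|$, and $\nu_0$ has a positive density on a half-line.*
>
> *(D) The support of $\nu_0$ is a sequence increasing to $\infty$.*

*(ii) If $n\ge9$ and (E) holds, the support of $\nu_0$ is $\{\sigma_1,\sigma_2,\dots\}\cup[b,\infty)$, where $\sigma_j$ increases strictly to $b<\infty$. The formula in (E) then holds for $|x|\ge b$.*

*(iii) (E) holds for all $\varepsilon$ sufficiently near 1, depending on $n$.*

We first put Huber's condition in a convenient form and prove four lemmas.

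The class $\mathcal F_n$ is convex and vaguely compact, and its densities are positive. By Huber (1964, 1977), $F_0$ exists and is unique. Writing $\psi=\psi_0$, we also have

$$\int(-2\psi f_1'-\psi^2f_1)\,dx\ge I(F_0)\tag{2.1}$$

for every $F_1\in\mathcal F_n$ with $I(F_1)<\infty$. Since $I(F_0)<\infty$, $\nu_0\{0\}=0$. Put

$$r(\sigma)=\int(\psi^2g_\sigma+2\psi g_\sigma')\,dx,\qquad r(\infty)=0.$$

This function is continuous on $(0,\infty)$. Because $\psi^2g_\sigma\ge0\ge\psi g_\sigma'$, Fubini's theorem applies, and (2.1) gives $r\le\int r\,d\nu_0$ on $(0,\infty]$. The right side is therefore nonnegative, and we call it $\lambda^2$. Then $r=\lambda^2$ almost everywhere $(\nu_0)$.

The law $N(0,s^2)$ is an admissible contamination. For it, (2.1) and the Cauchy–Schwarz inequality give $\|\psi\|^2\le\lambda^2+2\|\psi\|/s$, the norm being that of $L^2(N(0,s^2))$. Hence

$$\int_0^s\psi^2dx\le Cs(\lambda+1/s)^2,\qquad \int_0^s\psi\,dx\le C(\lambda s+1).\tag{2.2}$$

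If $\lambda$ were 0, letting $s\to\infty$ would give $\psi=0$. So $\lambda>0$ and $\nu_0\{\infty\}=0$. The support of $\nu_0$ is unbounded, since otherwise $\psi(x)=x$ for large $x$, contrary to (2.2).

**Lemma 1:** *The support of $\nu_0$ lies in $\{\sigma:\sigma^2\ge n\lambda^2+2(n-3)\}$.*

**Proof:** Suppose $\nu_0(0,s]>0$. Let $\bar g=\int_{(0,s]}g_\sigma\,d\nu_0$ and $\bar\psi=-\bar g'/\bar g$. The score of $g_\sigma$ is $(n-3)x/(\sigma^2-x^2)$, which decreases in $\sigma$ for $0<x<\sigma$. So where $x>0$ and $\bar g>0$ we have $\bar\psi\ge(n-3)x/s^2$ and $0\le\psi\le\max(x,\bar\psi)$. It follows that

$$\psi^2-2\psi\bar\psi\le x^2\big(1-2(n-3)/s^2\big)_+ .$$

Integrate against $\bar g$, using $r=\lambda^2$ and $\int x^2g_\sigma\,dx=\sigma^2/n$. This gives $n\lambda^2\le(s^2-2(n-3))_+$. □

From now on $x\ge0$, $y=x^2/2$ and $t=\sigma^2/2$. Primes on densities and on $\psi$ denote derivatives in $x$. Let $f$ be the multiple of $f_0$ of the form

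$$f=e^{-y}+\int u_t\,\mu(dt),\qquad u_t=\frac{(t-y)_+^{k-1}}{(k-1)!}.\tag{2.3}$$

The measure $\mu$ is $\nu_0$ reweighted and transferred to the $t$ scale, and $\int t^{k-1/2}d\mu<\infty$. Its support is denoted by $S$. By (2.2),

$$f(x)\ge f(0)e^{-C(\lambda x+1)},\qquad f(0)\ge1.\tag{2.4}$$

Put $\rho_j=(-d/dy)^jf$. Then $\rho_0,\dots,\rho_{k-2}$ are continuous and $\rho_{k-1}=e^{-y}+\mu(y,\infty)$. Off $S$, $\rho_j=e^{-y}$ for $j\ge k$. Define

$$P(t)=\int_0^\infty\{(\lambda^2-\psi^2)u_t-2\psi u_t'\}\,dx .$$

This is a positive multiple of $\sigma^{n-2}(\lambda^2-r(\sigma))$. So $P\ge0$, and $P=0$ on $S$. Differentiation gives $P^{(j)}(0)=0$ for $j<k$, and

$$P^{(k-1)}(t)=\int_0^\sigma(\lambda^2-\psi^2)\,dx+2\psi(\sigma).$$

If $k=2$, an atom of $\mu$ would make $P'$ jump downward at a minimum of $P$, which is impossible. **Thus $\nu_0$ has no atoms when $n=5$.** For every $k\ge2$, then, $P\in C^{k-1}$ and $P=P'=0$ on $S$.

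For $k\ge3$ we have also $P''\ge0$ on $S$, and

$$P^{(k)}(y)=Q/x,\qquad Q=\lambda^2-\psi^2+2\psi'=\lambda^2+\psi^2-2f''/f .$$

Let $a_0=\lambda^2f-f''$. Its successive derivatives $(-d/dy)^ja_0$ are

$$a_j=\lambda^2\rho_j+(2j+1)\rho_{j+1}-2y\rho_{j+2}.$$

Since $Qf^2=\lambda^2f^2-2ff''+(f')^2$, we obtain, for $k\ge3$ and in the sense of measures,

$$d(Qf^2)=2f\,da_0,\qquad da_{k-3}=2y\,d\mu-B\,dy,\tag{2.5}$$

where $B=\lambda^2\rho_{k-2}+(2k-3)\rho_{k-1}-2ye^{-y}$.

Given $x_0>0$, let $f_*(x)=f(x_0)e^{-\lambda(x-x_0)}$ and $\rho_j^*=(-d/dy)^jf_*$. As $f_*''=\lambda^2f_*$,

$$\rho_1^*=\lambda f_*/x,\qquad x^2\rho^*_{j+2}=\lambda^2\rho_j^*+(2j+1)\rho_{j+1}^*.\tag{2.6}$$

Thus $\rho_k^*\ge(\lambda/x)^kf_*$, and $\rho_k^*\le C(\lambda/x)^kf_*$ when $\lambda x\ge1$. Also

$$\rho_{k+1}^*<\rho_k^*\ \text{ for }x^2>\lambda^2+n,\quad\text{so that } e^y\rho_k^*\text{ increases there.}\tag{2.7}$$

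Indeed, $f_*$ is completely monotone in $y$, so $(\rho^*_{k+1})^2\le\rho_k^*\rho_{k+2}^*$. If $\rho^*_{k+1}\ge\rho^*_k$, then $\rho^*_{k+2}\ge\rho^*_{k+1}$, and (2.6) gives $x^2\le\lambda^2+n$. By Lemma 1, (2.7) applies from $\min S$ onward when $n\ge7$.

We shall say that $x_0$ is *remote* if

$$(\lambda/x)^kf_*(x)\ge4e^{-y}\quad\text{for all }x\ge x_0 .$$

By (2.4), every large $x_0$ is remote, and $1/\lambda$ is remote if $\lambda$ is small enough. Finally put

$$h=\lambda-\psi,\qquad \mathcal E(x_0)=\int_{x_0}^\infty h^2f\,dx .$$

**Lemma 2:** *Let $t_0=x_0^2/2\in S$. With integrals over $x>x_0$, and all other terms evaluated at $x_0$,*

$$\mathcal E+2hf=\int Pe^{-y}dy-\sum_{j=2}^{k-1}P^{(j)}\rho_{k-1-j},\tag{2.8}$$

$$2hf-\int h^2f_*\,dx=\int P\rho_k^*\,dy-\sum_{j=2}^{k-1}P^{(j)}\rho^*_{k-1-j},\tag{2.9}$$

$$\int h^2(f+f_*)\,dx+\int P(\rho_k^*-e^{-y})\,dy=\sum_{j=2}^{k-2}P^{(j)}(\rho^*_{k-1-j}-\rho_{k-1-j}).\tag{2.10}$$

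**Proof:** Let

$$\mathcal L(v)=\int_{x_0}^\infty\{(\lambda^2-\psi^2)v-2\psi v'\}\,dx-2\psi(x_0)v(x_0).$$

Completing the square shows that $\mathcal L(f)$ and $\mathcal L(f_*)$ are the left sides of (2.8) and (2.9). For $t>t_0$, the formula for $P^{(k-1)}$ gives

$$\mathcal L(u_t)=P(t)-\sum_{j<k}P^{(j)}(t_0)(t-t_0)^j/j! .$$

Integrate this against $e^{-t}dt+d\mu$ and against $\rho_k^*\,dt$, which represent $f$ and $f_*$. Each term of $\mathcal L$ has constant sign and is finite, by $I(F_0)<\infty$ and (2.2), so Fubini's theorem applies. As $\int P\,d\mu=0$, we get (2.8) and (2.9). Their difference is (2.10). □

If $k\le3$ the sum in (2.10) is empty. Taking $t_0\in S$ with $x_0$ remote, we find that $h=0$ beyond $x_0$. **Thus (E) always holds for $n=5,7$.**

**Lemma 3:** *Let $k\ge3$, and let $t_0$ be an accumulation point of $S$. Then $P^{(j)}(t_0)=0$ for $j<k$. Beyond $t_0$, $f=f_*$ and $\mu$ has the positive density $\rho_k^*-e^{-y}$.*

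**Proof:** Work on a side of $t_0$ from which $S$ accumulates, and take all limits from that side. None of the functions $P,\dots,P^{(k-1)},Q,a_1,\dots,a_{k-3}$ can have a strict constant sign near $t_0$. Otherwise successive integration, using (2.5), would show that $P$ has no zeros there. So all these functions tend to 0.

Similarly $\lim B\ge0$. For if $\lim B<0$, then (2.5) makes $a_{k-3}$ (or $Qf^2$, if $k=3$) strictly increasing, hence of strict constant sign near $t_0$. In the limit, therefore,

$$\begin{aligned}x^2\rho_2&=\rho_1+\tfrac12(\lambda^2+\psi^2)\rho_0,\\ x^2\rho_{j+2}&=\lambda^2\rho_j+(2j+1)\rho_{j+1}\qquad(1\le j\le k-3),\\ x^2e^{-t_0}&\le\lambda^2\rho_{k-2}+(2k-3)\rho_{k-1}.\end{aligned}\tag{2.11}$$

By (2.9), $h(x_0)\ge0$. So $0\le\psi\le\lambda$ and $\rho_1\le\rho_1^*$ at $x_0$. Comparing (2.11) with (2.6) gives $\rho_j\le\rho_j^*$ for $j<k$, and then $e^{-t_0}\le\rho_k^*(t_0)$. By (2.7), $\rho_k^*>e^{-y}$ beyond $t_0$. The right side of (2.10) vanishes, so $h=0$ beyond $x_0$. □

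For the next lemma, note that $f$ minimizes

$$J(\tilde f)=\int_0^\infty\Big\{\frac{(\tilde f')^2}{\tilde f}+\lambda^2\tilde f\Big\}dx=\int_0^\infty\frac{(\tilde f'+\lambda\tilde f)^2}{\tilde f}\,dx+2\lambda\tilde f(0)\tag{2.12}$$

among functions of the form (2.3), with no constraint on the mass. This follows from $(\tilde f')^2/\tilde f\ge-2\psi\tilde f'-\psi^2\tilde f$, which is an equality for $f$, together with $\int P\,d\tilde\mu\ge0=\int P\,d\mu$.

**Lemma 4:** *There is $\delta_0>0$, depending only on $n$, with the following property. If $x_0\ge1/\lambda$ is remote and $\mathcal E(x_0)\le\delta_0\lambda f(x_0)$, then (E) holds.*

**Proof:** Use the variable $z=\lambda(y-x_0^2/2)/x_0$, and write $D=d/dz$. Put

$$E=f_*/f(x_0),\qquad v=f/f_*,\qquad e(z)=\mathcal E(x)/(\lambda f(x_0)).$$

On $0\le z\le1$, each of $\lambda\,dx/dz$, $E$ and $(-D)^kE$ lies between two positive constants. Since $v'=hv$, the same is true of the ratio of $-De$ to $(Dv)^2/v$. If $\delta_0$ is small, it follows that $\frac12\le v\le2$ and $(Dv)^2\le-C\,De$ on $[0,1]$.

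We claim that there are constants $C_1,\ell_0$ such that, whenever $\ell\le\ell_0$ and $[z_1-\ell,z_1+\ell]\subset[0,\frac12]$,

$$\int_{z_1-\ell}^{z_1+\ell}(Dv)^2dz\le\ell^{2k-1}\quad\Longrightarrow\quad e(z_1)\le C_1\ell^{2k-1}.\tag{2.13}$$

Let $H=f/f(x_0)-v(z_1)E$. On this interval $|H|\le\ell^k$ and $(-D)^kH\ge-C$. Testing against a smooth bump function bounds the total variation of the measure $D^kH$ on the middle half of the interval by $C\ell$. Taylor's formula then gives $|D^jH(z_1-)|\le C\ell^{k-j}$ for $j<k$.

Let $\tilde H$ be the polynomial of degree at most $2k-1$ which has these derivatives at $z_1$ and a zero of order $k$ at $z_1+N\ell$, where $N\ge1$. Continue it by 0 to the right. By scaling,

$$|D^i\tilde H|\le CN^{k-1-i}\ell^{k-i}\qquad(i\le k).$$

Fix $N$ so large that $|D^k\tilde H|\le\frac14(-D)^kE$, and take $\ell_0=1/(2N)$. Let $\tilde f=f$ up to $z_1$, and $\tilde f=f(x_0)\{v(z_1)E+\tilde H\}$ afterwards.

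Beyond $z_1$ we have $(-d/dy)^k\tilde f\ge\rho_k^*/4\ge e^{-y}$. So $\tilde f$ is of the form (2.3), and $\tilde f\ge f_*/4$ there. Also, beyond $z_1$, the function $\tilde f'+\lambda\tilde f$ is bounded by $C\lambda f(x_0)\ell^{k-1}$ and vanishes outside an $x$-interval of length $C\ell/\lambda$. Comparison in (2.12) proves (2.13).

Now suppose $e(z)\le C_1\ell^{2k-1}$, with $\ell\le\ell_0$ and $z+M\ell\le\frac12$. If $M$ is a large enough constant, one of the $M$ intervals of length $\ell$ following $z$ has $\int(Dv)^2\le(\ell/2)^{2k-1}$. By (2.13), $e(z+M\ell)\le C_1(\ell/2)^{2k-1}$.

Start from $z=0$ and $\ell=\min(\ell_0,1/(4M))$, which is allowed if $\delta_0$ is small, and iterate. The total advance is at most $\frac12$. Hence $e(\frac12)=0$, and $h=0$ from that point on. □

**Proof of Theorem 1:** (i) We have already treated $n=5$. For $n\ge7$, Lemma 3 gives (E) if $S$ has an accumulation point. Otherwise (D) holds, because $S$ is unbounded.

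(ii) Let $k\ge4$, and let $t^*=b^2/2$ be the first accumulation point of $S$. By Lemma 3 it suffices to show that $S\cap(0,t^*)$ is infinite. Suppose instead that it consists of $N\ge0$ points. They divide $(0,t^*]$ into $N+1$ half-open pieces.

Put $A=a_{k-3}$. Inside each piece,

$$A'''(y)=(2y-\lambda^2-n)e^{-y}.\tag{2.14}$$

In particular $Q$ does not vanish on any subinterval.

The function $P$ has $N$ double zeros in $(0,t^*)$, and its derivatives of order less than $k$ vanish at both ends. By Rolle's theorem, $P^{(k-1)}$ has at least $2N+k+1$ zeros in $[0,t^*]$. So $Q$ has at least $2N+k$ sign changes in $(0,t^*)$.

The functions $Qf^2,a_1,\dots,a_{k-4}$ are continuous and vanish at $t^*$, so differentiating any of them cannot reduce its number of sign changes. Thus $A$ has at least $2N+4$ sign changes.

Call $y$ a *fall* if $A(y-)=0$ and $A>0$ just to the left of $y$. We have $A(0)>0$. By (2.5) all jumps of $A$ are upward, and so $A(t^*-)\le A(t^*+)=0$. Consequently there are at least $N+3$ falls in $(0,t^*]$.

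If a piece contains two falls, $A$ takes there the successive signs $+,0,+,0$. The mean value theorem then shows that $A'''$ is somewhere negative in that piece. By (2.14) and Lemma 1, this can happen only in the first piece. Three falls in the first piece would give $A'''$ the successive signs $-,+,-$, contrary to (2.14). So there are at most $N+2$ falls, a contradiction.

(iii) Comparing $f$ with $e^{-y}$ in (2.12) gives $\lambda^2\le(1-\varepsilon)/\varepsilon$. So $\lambda\to0$ as $\varepsilon\to1$.

Let $\alpha=\int_0^\infty x^2e^{-x^2}dx$. Comparison with $e^{-y}+(\alpha/2\lambda)^{1/2}e^{-\lambda x}$ gives

$$\mathcal E(0)+2\lambda f(0)\le(2+o(1))\sqrt{2\alpha\lambda}.$$

In particular $\lambda f(0)\to0$. Since $h^2f\ge(xe^{-y}-\lambda f(0))_+^2/f(0)$, we obtain

$$\mathcal E(1/\lambda)+(1-o(1))\frac{\alpha}{f(0)}+2\lambda f(0)\le(2+o(1))\sqrt{2\alpha\lambda}.$$

Hence $f(0)\ge c\lambda^{-1/2}$. The inequality between arithmetic and geometric means gives $\mathcal E(1/\lambda)=o(\lambda^{1/2})$. By (2.4), $f(1/\lambda)\ge cf(0)$, so Lemma 4 applies at $x_0=1/\lambda$. □

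## 3. THE ROLE OF THE DIMENSION

### (i) $n=5$ and $n=7$

**Theorem 2:** *For $n=5,7$ and every $0<\varepsilon<1$, (E) holds. The measure $\nu_0$ has no atoms if $n=5$, and at most finitely many if $n=7$.*

**Remark 3.1.** Together with Theorem 1, this shows that for odd $n\ge5$ and any $\varepsilon$, $\nu_0$ has infinitely many atoms if and only if $n\ge9$.

**Proof:** Only the last assertion remains. Let $k=3$ and suppose there are infinitely many atoms. By Lemma 3, isolated points $t_j\in S$ increase to the first accumulation point $t^*$, and $\rho_3^*(t^*)\ge e^{-t^*}$ for $f_*$ based at $t^*$.

If this inequality is strict, the corresponding one holds for $f_*$ based at $t_j$, when $j$ is large. Then (2.7) and (2.10) give $f=f_*$ beyond $t_j$, so that $t_j$ is not isolated.

We therefore have equality, and the comparison following (2.11) forces $B(t^*-)=0$. Now

$$dB=-3\,d\mu-\{\lambda^2\rho_2+(5-2y)e^{-y}\}\,dy .$$

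By (2.6) and (2.7), the expression in braces has limit at most $x^2(\rho_4^*-\rho_3^*)<0$ at $t^*-$. So $B(y)\le3\mu(y,t^*)$ for $y<t^*$ near $t^*$. As $Q(t^*-)=0$, (2.5) gives

$$-Qf^2(y)\ge\{c_\varepsilon-C_\varepsilon(t^*-y)\}\,\mu(y,t^*)>0$$

near $t^*$. But we saw in Lemma 3 that $Q$ cannot have constant sign there. □

### (ii) $n=9$

**Theorem 3:** *For $n=9$ and every $0<\varepsilon<1$, (E) holds. Hence $\nu_0$ is as in Theorem 1(ii).*

**Proof:** Suppose (D) holds, with $S=\{t_1<t_2<\cdots\}$. Constants may depend on $\varepsilon$, and we consider only large $j$. At $x_0=\sqrt{2t_j}$, which is remote, (2.10) reads

$$\int h^2(f+f_*)\,dx+\int P(\rho_4^*-e^{-y})\,dy=P''(t_j)\,h(x_0)f(x_0)/x_0 .\tag{3.1}$$

The left side is positive, so $0<h(x_0)\le\lambda$ and $\mathcal E(x_0)\le\lambda f(x_0)P''(t_j)/x_0$. By Lemma 4, we shall have a contradiction if $P''(t_j)$ is bounded.

First, $P'''(t_j)\le0$. Indeed, by (2.8),

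$$P'''f=\int Pe^{-y}dy-\mathcal E-2hf-P''\psi f/x_0 .$$

If $h\le\psi$ at $x_0$, then (3.1) bounds the integral by $P''\psi f/x_0$. If $h>\psi$, then $2hf>\lambda f$. This exceeds the integral by (2.4), since $P$ has polynomial growth by (2.2).

We need two bounds. The Cauchy–Schwarz inequality in the representation of $f$ gives $\rho_1^2\le\frac32\rho_0\rho_2$. With $w=\rho_1/\rho_0$ it follows that

$$Q\le\lambda^2+2w-x^2w^2/3\le\lambda^2+3/x^2.\tag{3.2}$$

Hölder's inequality and $\int t^{7/2}d\mu<\infty$ give $f-e^{-y}\le C_\varepsilon\,\mu(y,\infty)^{1/7}$. By (2.4), therefore,

$$5\rho_3>2ye^{-y}\quad\text{for large }y.\tag{3.3}$$

Let $t<t'$ be consecutive large atoms, and put $d=t'-t$, $s=y-t$, $u=t'-y$. Since $P=P'=0$ at both ends, integration by parts over this gap gives

$$\int su^2Q\,dx=d^2P''(t),\qquad\int s^2uQ\,dx=d^2P''(t'),$$

$$\int s^3Q\,dx=d^3P'''(t')-3d^2P''(t').$$

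Let $m_1,m_2,m_3$ be the averages of $Q$ with respect to $su^2dx$, $s^2u\,dx$ and $s^3dx$. Then $m_3\le0\le m_1$. We claim that

$$m_2\le m_1\quad\text{or}\quad m_1\ge\lambda^2 .\tag{3.4}$$

If not, choose $\gamma$ with $m_1<\gamma<\min(m_2,\lambda^2)$. The three averages of $Q-\gamma$ have signs $-,+,-$. By (2.5), the $y$-derivative of $(Q-\gamma)f^2$ is $-2f(a_1-\gamma\rho_1)$. On the gap, (3.3) gives

$$\frac{d}{dy}(a_1-\gamma\rho_1)=-\{(\lambda^2-\gamma)\rho_2+5\rho_3-2ye^{-y}\}<0 .$$

So $\{Q<\gamma\}$ is an interval, say $\alpha<s/u<\beta$, with $0\le\alpha<\beta\le\infty$. Then

$$\int su^2\Big(\frac su-\alpha\Big)\Big(1-\frac{s}{\beta u}\Big)(Q-\gamma)\,dx\le0 .$$

Expanding the product and using the signs $-,+,-$ shows that this integral is positive. This proves (3.4).

Another integration by parts gives

$$\int(su^2-s^2u)\,dx=\tfrac12\int s^2u^2x^{-3}dy>0 .$$

So $P''(t')\le P''(t)$ in the first case of (3.4). In the second case, (3.2) gives

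$$P''(t')-P''(t)\le d^{-2}\int_t^{t'}s^2\big(3u-\tfrac12\lambda^2u^2\big)x^{-3}dy\le\frac{9}{2\lambda^2}\int_t^{t'}(2y)^{-3/2}dy .$$

The right side is summable over the gaps. Thus $P''(t_j)$ is bounded. □

### (iii) $n\ge11$

**Theorem 4:** *Let $n\ge11$ be odd. There are $\varepsilon_1>0$ and $1<\theta_1\le\theta_2<\infty$, depending only on $n$, such that for $0<\varepsilon<\varepsilon_1$, (D) holds and:*

*a) the atoms satisfy $\theta_1\le\sigma_{j+1}/\sigma_j\le\theta_2$ for all $j$;*

*b) $c_\varepsilon(\log x)^2\le-\log f_0(x)\le C_\varepsilon(\log x)^2$ for large $x$;*

*c) $\psi_0$ is unbounded.*

**Remark 3.2.** The score $\psi_0$ is bounded under (E), and (2.2) always bounds it in mean square. In Theorem 4 it is small over most of each gap between atoms, and its square integral is carried by tall, narrow peaks. The threshold $n=11$ enters through the factor $(k-3)(k-4)/2$, which multiplies $P''$ from one atom to the next in (3.9) below.

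**Remark 3.3.** For $n\ge11$ we do not know whether a single critical value of $\varepsilon$ separates (D) from (E). Even values of $n$ are not treated here. For them the relation between $P$ and $Q$ is of fractional order.

**Proof:** We have $k\ge5$. As $\varepsilon\to0$, $\lambda\to\infty$; for if $\lambda$ stayed bounded, (2.4) would keep the mass of $f-e^{-y}$ away from 0. So we may take $\lambda$ large. By Lemma 1, $\min S\ge\lambda^2/2$.

*Estimates on a gap.* Let $t'\in S$, and suppose $(t,t')$ does not meet $S$. Put $\sigma'=\sqrt{2t'}$, $u=t'-y$ and $L=y+\log f$. On $(t,t')$ the score of $f-e^{-y}$ is at most $(k-1)x/u$. Hence

$$0\le\psi-xe^{-L}\le(k-1)x/u,\tag{3.5}$$

and $\log(e^L-1)$ increases in $y$ at rate at least $\frac12$ while $u\ge2k$. The stretch $u\le2k$ has $x$-length at most $C/\sigma'$, so over it $\int\psi\,dx\le C\lambda$, by (2.2) and the Cauchy–Schwarz inequality. Therefore

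$$L(y)\ge L(y_1)+\tfrac12(y-y_1)-C\lambda\quad\text{if }t\le y_1\le y\le t'\text{ and }L(y_1)\ge\log2.\tag{3.6}$$

Next,

$$t'\le Ct\quad\text{if }t\ge\lambda^2/2\text{ and }xe^{-L}\le1\text{ on }(t,t').\tag{3.7}$$

To see this, note that $\lambda^2=r(\sigma')\le\int\psi^2g_{\sigma'}\,dx$ and $g_{\sigma'}\le C(u/t')^2/\sigma'$. By (3.5) the gap contributes at most $C$ to this integral. By (2.2) the rest contributes at most $C\lambda^2\sqrt{t/t'}$.

Put $q(t)=P''(t)/(\lambda^2t^{k-5/2})$. We shall show that, for a small constant $\delta$ and all large $\lambda$, every $t\in S$ satisfies

$$P^{(j)}(t)\ge0\ \ (2\le j\le k-2),\qquad q(t)\ge\delta,\qquad L(t)\ge\delta t.\tag{3.8}$$

*The first point.* Let $t_1=\min S$. By (2.4), $xe^{-L}\le1$ for $x\ge C\lambda$, so (3.7) gives $t_1\le C\lambda^2$. Let $y_1$ be the first point of $[0,t_1-2k]$ at which $L\ge\log2$, or $t_1-2k$ if there is none.

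From any sequence $\varepsilon\to0$, extract a subsequence along which $t_1/\lambda^2\to T$ and $y_1/\lambda^2\to Y\in[0,T]$. In the variable $\eta=y/\lambda^2$, we have $e^{-L}\to1\{\eta<Y\}$ almost everywhere on $(0,T)$. For $1\le m\le k-1$, with $u=t_1-y$, (3.5) and (2.2) give

$$m!\,P^{(k-1-m)}(t_1)=\int u^mQ\,dx=\int u^m(\lambda^2-x^2e^{-2L})\,dx+O(\lambda^{2m+1}).$$

Here we integrated the term $2\psi'$ by parts, and used $0\le\psi^2-x^2e^{-2L}\le2(k-1)x\psi/u$. After division by $\lambda^{2m+3}$, the expression converges to

$$J_m=\int_0^T(T-\eta)^m\,\omega(\eta)\,\frac{d\eta}{\sqrt{2\eta}},\qquad\omega(\eta)=1-2\eta\,1\{\eta<Y\}.$$

Since $J_{k-1}=J_{k-2}=0$, $\omega$ has at least two sign changes. Hence $\frac12<Y<T$, and $\omega$ has the signs $+,-,+$.

For $1\le m\le k-3$, choose $\alpha,\beta$ so that $v^m+\alpha v^{k-2}+\beta v^{k-1}$ vanishes at $v=T-\frac12$ and $v=T-Y$. By Descartes' rule, this polynomial in $v=T-\eta$ has the sign of $\omega$. So $J_m>0$. Also $\liminf L(t_1)/t_1>0$, by (3.6).

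As the sequence was arbitrary, (3.8) holds at $t_1$ for some $\delta>0$ and all small $\varepsilon$. We may decrease $\delta$, and we take $\delta\le\frac14$.

*The next point.* Suppose (3.8) holds at $t\in S$. Since $P''(t)>0$, the point $t$ is isolated in $S$, and so has a successor $t'$. Put

$$d=t'-t,\qquad s=y-t,\qquad\tau=d/t',\qquad p_j=P^{(j)}(t)/j! .$$

For $2\le i\le k-2$, let $\beta_ij+\gamma_i$ be the linear function of $j$ which agrees with $[j]_i=j(j-1)\cdots(j-i+1)$ at $j=k-2$ and $j=k-1$. By convexity,

$$c_{ij}=[j]_i-\beta_ij-\gamma_i\ge0$$

for integers $j\ge0$. In particular $c_{22}=(k-3)(k-4)\ge2$.

Insert the Taylor expansion of $P$ about $t$, with integral remainder, into $d^iP^{(i)}(t')-\beta_idP'(t')-\gamma_iP(t')$ and into $dP'(t')-(k-1)P(t')$. As $P(t')=P'(t')=0$, the results are

$$d^iP^{(i)}(t')=\sum_{j=2}^{k-3}c_{ij}\,p_jd^j+\int\kappa_iQ\,dx,\tag{3.9}$$

$$\sum_{j=2}^{k-2}(k-1-j)\,p_jd^j=\int\kappa_1Q\,dx.\tag{3.10}$$

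The integrals are over the gap, and

$$\kappa_1=\frac{su^{k-2}}{(k-2)!},\qquad\kappa_i=\frac{u^{k-1-i}\{d^i-i\,d\,u^{i-1}+(i-1)u^i\}}{(k-1-i)!}\quad(2\le i\le k-2).$$

Each of these kernels $\kappa$ is a homogeneous polynomial of degree $k-1$ in $(s,u)$. It is positive inside the gap and vanishes at both ends. Thus

$$\kappa\le Cd^{k-2}\min(s,u),\qquad|d\kappa/dy|\le Cd^{k-2}.$$

Since $\sigma'\sqrt{s/d}\le x\le\sigma'$, the integral $\int\kappa\,dx$ lies between two constant multiples of $d^k/\sigma'$. Moreover

$$\int\kappa Q\,dx=\lambda^2\int\kappa\,dx-\int\kappa\psi^2dx-2\int\frac{d\kappa}{dy}\,x\psi\,dx.\tag{3.11}$$

By (2.2), the last term is at most $C/(\lambda\tau^2)$ times the first in absolute value. Dropping the middle term, we obtain from (3.10)

$$q(t)(1-\tau)^{k-5/2}\le C(\tau^{k-2}+\tau^{k-4}/\lambda).\tag{3.12}$$

As $q(t)\ge\delta$ and $k\ge5$, this gives $\tau\ge\tau_\delta$, where $\tau_\delta>0$ depends only on $\delta$ and $n$.

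Now let $\lambda$ be large in terms of $\delta$. By (3.6),

$$L(y)\ge\delta y+s/4-C\lambda$$

on the gap. Since $y\ge\lambda^2/2$ and $d\ge\tau_\delta\lambda^2/2$, it follows that $L(t')\ge\delta t'$. It also follows that $L\ge\delta y/2$ and $xe^{-L}\le1$ on the gap. Then (3.5) gives $\kappa\psi^2\le Cd^{k-2}t'\psi$. So the middle term of (3.11) is also at most $C/(\lambda\tau^2)$ times the first.

Consequently $\int\kappa Q\,dx\ge\frac12\lambda^2\int\kappa\,dx$, and (3.9) gives $P^{(i)}(t')>0$ for $2\le i\le k-2$. From (3.12), and from (3.9) with $i=2$, we get

$$q(t)(1-\tau)^{k-5/2}\le C_2\tau^{k-2},\qquad q(t')\ge q(t)(1-\tau)^{k-5/2}+c_2\tau^{k-2},$$

where $c_2,C_2$ do not depend on $\delta$.

Define $\tau_0$ by $(1+c_2/C_2)(1-\tau_0)^{k-5/2}=1$. If $\tau\le\tau_0$, these inequalities give $q(t')\ge q(t)$. If $\tau>\tau_0$, they give $q(t')\ge c_2\tau_0^{k-2}$. Choosing $\delta\le c_2\tau_0^{k-2}$ at the outset, we obtain (3.8) at $t'$.

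By induction we have consecutive points $t_j\in S$ with $t_{j+1}\ge t_j/(1-\tau_\delta)$, and these exhaust $S$. With (3.7), this proves (D) and a).

*Proof of b) and c).* Fix $\varepsilon$. By a), $\log\sigma_j$ is of order $j$. Use (3.5) and $L\ge\delta y/2$ where $u\ge2k$, and the bound $C\lambda$ on the remaining stretch. This shows that the integral of $\psi$ over the $j$th gap is at most $C_\varepsilon j$. Summing,

$$\int_0^{\sigma_j}\psi\,dx\le C_\varepsilon j^2,\tag{3.13}$$

which gives the upper bound in b).

We have $\lambda^2\le\int\psi^2g_{\sigma_j}dx$ and $g_{\sigma_j}\le C/\sigma_j$. By (2.2) and a), there is a fixed integer $m$ such that, for $j>m$,

$$\int_{\sigma_{j-m}}^{\sigma_j}\psi^2dx\ge c\lambda^2\sigma_j .\tag{3.14}$$

A bounded $\psi$ would contradict (3.13) and (3.14). This proves c).

Finally let $R_j=f(\sigma_{j-m-1})/f(\sigma_j)$. Since $f$ is convex and decreasing in $y$, on $[t_{j-m},t_j]$ we have

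$$\rho_1\le f(\sigma_{j-m-1})/(t_{j-m}-t_{j-m-1}),$$

and hence $\psi\le CR_j/\sigma_j$. By (3.14), $R_j\ge c\lambda\sigma_j$. Multiplying these inequalities over disjoint blocks of $m+1$ gaps gives $-\log f(\sigma_j)\ge c_\varepsilon j^2$ for large $j$. This is the lower bound in b). □
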